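\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\fD}{f_{\mathcal{D}}}
\newcommand{\fDc}{\bar f_{\mathcal{D}}}
\newcommand{\RH}{\cR^{H_k\ast}}
\newcommand{\kn}{\|k\|_\infty}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Oracle Inequality\\ for Distributional Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

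\begin{document}
\maketitle

\begin{abstract}
In two-stage sampling, a learner must predict labels of probability
distributions, but sees each training distribution only through a finite
sample. Fiedler (2026) analyzed support vector machines (SVMs) for this problem
by means of an oracle inequality for convex, locally Lipschitz, clippable
losses. Its proof rests on Talagrand's inequality, peeling and localized
Rademacher averages. We give a short proof that needs none of these tools. Half
of the regularizer is used to penalize a single supremum over the whole
hypothesis space, whose mean is bounded by completing a square. The only
concentration theorem we quote is McDiarmid's inequality. The resulting bound
has smaller constants and no logarithm in its complexity term. For kernel mean
embeddings, it gives the known learning rate without the logarithmic factor,
using only the square root of the second-stage sample size.
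\end{abstract}

\section{Introduction}

Some objects that one wants to classify are best described by probability
distributions. A patient, for instance, can be represented by the distribution
of a quantity that is measured repeatedly. The training data then arise in two
stages: labelled distributions are drawn at random, and each is replaced by a
finite sample from it. A kernel method can work with such data by mapping every
sample to a point of a Hilbert space and training an SVM on these points.

The central result of \citet[Theorem~9]{F26} is an oracle inequality for this
procedure. It covers the hinge loss, makes no capacity assumption on the kernel,
and is the source of the consistency and rate results of that paper. The proof
first adapts \citet[Theorem~7.20]{SC08} to two-stage sampling and then
specializes to SVMs. It thereby inherits Talagrand's and Bernstein's
inequalities, a peeling argument, a bound on localized Rademacher averages and a
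fixed-point condition on the localization radius. This machinery is designed to
exploit a variance bound, but the application to SVMs uses only the trivial
variance bound. We show that the machinery can be dropped.

\paragraph{Related Work}
Two-stage sampling was studied by \citet{P13} and, with kernel mean embeddings,
by \citet{S15} for regression and \citet{L15} for classification. General
Hilbertian embeddings and losses are treated in \citet{F24} and \citet{F26}.
From this line of work we take the use of continuity to pass between estimated
and exact embeddings. More recently, \citet{W26} gave perturbation bounds for
two-stage SVMs with the hinge loss, and \citet{SLS26} extended the peeling-based
single-stage analysis to further learning methods. We are not aware of another
proof of Fiedler's inequality.

The ideas we use have precedents in the single-stage theory. Replacing
localization by a penalty inside the supremum is the idea of offset Rademacher
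complexity \citep{LRS15}. Closest to our argument is \citet[Chapter~6]{Z23},
where a regularizer serves as the offset and concentration comes from
McDiarmid's inequality. Our Lemma~\ref{lem:mean} is a bound of this known type.
Its proof merges the usual symmetrization and contraction steps \citep{LT91},
the latter in the coordinatewise form of \citet{MZ03}. Splitting the loss of the
comparison function into a clipped part and a nonnegative remainder is taken
from the proof of \citet[Theorem~7.20]{SC08}.

\paragraph{Contributions}
We combine these elementary ideas into a direct proof of the oracle inequality,
under the original hypotheses and with every term improved
(Theorem~\ref{thm:oracle}). One exponent is misprinted in the original
statement; Remark~\ref{rem:misprint} explains the correction. The same argument
gives consistency (Proposition~\ref{prop:consistency}) and a sharper learning
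rate with smaller second-stage samples (Theorem~\ref{thm:rate}). Finally, we
observe that the rate for Gaussian kernels in \citet{F26} needs no oracle
inequality, because its noise assumption forces the labels to be fair coin flips
(Proposition~\ref{prop:gaussian}). The complete proof of
Theorem~\ref{thm:oracle} consists of Sections~\ref{sec:mean}
and~\ref{sec:proof} of the supplementary material.

\section{Preliminaries}

We keep the terminology of \citet{F26}, with lighter notation.

\paragraph{General background}
We use McDiarmid's inequality \citep{M89} in the following form. Let $G$ be a
bounded measurable function of $N$ independent random elements, and suppose that
changing any one of them changes $G$ by at most $c/N$. Then, for every $\tau>0$,
\begin{equation}\label{eq:mcdiarmid}
  \Pb\Big[G\le \E G+c\sqrt{\tau/(2N)}\Big]\ge 1-e^{-\tau}.
\end{equation}
A \emph{random sign} is a variable that is uniformly distributed on $\{-1,1\}$.

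\paragraph{Statistical Learning Theory}
Let $\cY\subseteq\R$ be closed. A \emph{loss} is a measurable map
$\ell:\cY\times\R\to[0,\infty)$. For a distribution $\mu$ of input--output pairs,
the \emph{risk} of a measurable function $f$ is
$\cR_\mu(f)=\int\ell(y,f(x))\,\mathrm d\mu(x,y)$, and its infimum over all such
$f$ is the \emph{Bayes risk} $\cR_\mu^\ast$. For $T\ge0$, let $|\ell|_{1,T}\ge0$
be the smallest common Lipschitz constant of the functions $\ell(y,\cdot)$ on
$[-T,T]$. Given $M>0$, we write $\bar t=\max\{-M,\min\{t,M\}\}$ for the
\emph{clipped value} of $t$, and we clip functions pointwise.

\begin{assumption}\label{as:loss}
Each $\ell(y,\cdot)$ is convex, and $|\ell|_{1,T}<\infty$ for all $T$. There are
$M>0$ and $B\ge0$ such that $\ell(y,\bar t)\le\ell(y,t)$ and
$\ell(y,\bar t)\le B$ for all $y\in\cY$ and $t\in\R$.
\end{assumption}

Since clipping is $1$-Lipschitz, the \emph{clipped loss}
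$t\mapsto\ell(y,\bar t)$ is $|\ell|_{1,M}$-Lipschitz on all of $\R$.

\begin{example}
For $\cY=\{-1,1\}$, the hinge loss $\ell(y,t)=\max\{0,1-yt\}$ is $1$-Lipschitz
and satisfies Assumption~\ref{as:loss} with $M=1$ and $B=2$.
\end{example}

\paragraph{Kernels and SVMs}
Let $k$ be a bounded measurable kernel on a space $\cX$, with reproducing kernel
Hilbert space $(H_k,\|\cdot\|_k)$. Put $\Phi(x)=k(\cdot,x)$ and
$\kn=\sup_x\sqrt{k(x,x)}$. Every $f\in H_k$ satisfies
$f(x)=\langle f,\Phi(x)\rangle_k$, and hence $|f(x)|\le\kn\|f\|_k$. For
$\lambda>0$, the functional $\cR_\mu(f)+\lambda\|f\|_k^2$ is finite, continuous,
strictly convex and coercive on $H_k$ under Assumption~\ref{as:loss}. It
therefore has a unique minimizer, the \emph{SVM solution} for $\mu$.

\section{Setup}\label{sec:setup}

The model and the assumptions below are those of \citet[Theorem~9]{F26}.

\paragraph{Two-stage sampling}
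Let $\cS$ be a topological space. Equip the set $\cM(\cS)$ of its Borel
probability measures with the Borel $\sigma$-algebra of the weak topology, and
let $P$ be a distribution on $\cM(\cS)\times\cY$. Independently for
$n=1,\dots,N$, draw $(Q_n,y_n)\sim P$ and then a sample
$S^{(n)}\sim Q_n^{\otimes M^{(n)}}$ of prescribed size $M^{(n)}$. The learner
receives $\mathcal D=((S^{(n)},y_n))_{n\le N}$.

\paragraph{Hilbertian embeddings}
Let $\Pi$ map $\cM(\cS)$ into a real Hilbert space $\cH$, with image $\cX$. Let
$\hat\Pi$ map finite samples from $\cS$ to $\cX$.

\begin{assumption}\label{as:embedding}
The space $\cH$ is separable, $\cX$ is a Borel set, and $\Pi$ and $\hat\Pi$ are
measurable. There are numbers $B_\Pi(m,\delta)\ge0$ such that, for all
$Q\in\cM(\cS)$, $m\ge1$ and $\delta\in(0,1)$,
\[
  \Pb_{S\sim Q^{\otimes m}}
  \big[\|\hat\Pi(S)-\Pi(Q)\|_\cH>B_\Pi(m,\delta)\big]<\delta .
\]
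\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel $k$ on $\cX$ is bounded and measurable, and $H_k$ is separable. For
some continuous, strictly increasing $\alpha_k$ with $\alpha_k(0)=0$, we have
$\|\Phi(x)-\Phi(x')\|_k\le\alpha_k(\|x-x'\|_\cH)$ for all $x,x'\in\cX$.
\end{assumption}

Put $x_n=\Pi(Q_n)$ and $\hat x_n=\hat\Pi(S^{(n)})$. The pairs $(x_n,y_n)$ are
independent with a common law $P_\Pi$. We abbreviate $\cR=\cR_{P_\Pi}$,
$\cR^\ast=\cR_{P_\Pi}^\ast$ and $\RH=\inf_{f\in H_k}\cR(f)$. The exact and the
observed empirical risks are
\[
  \cR_N(f)=\frac1N\sum_{n=1}^N\ell(y_n,f(x_n)),\qquad
  \hat\cR_N(f)=\frac1N\sum_{n=1}^N\ell(y_n,f(\hat x_n)).
\]
Given $\lambda>0$, the learner computes the minimizer $\fD$ of
$\hat\cR_N(f)+\lambda\|f\|_k^2$ over $H_k$ and predicts with $\fDc\circ\Pi$. The
\emph{approximation error function} and the \emph{second-stage error} are
\[
  A(\lambda)=\min_{f\in H_k}\big\{\cR(f)+\lambda\|f\|_k^2\big\}-\RH,\qquad
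  \varepsilon=\frac1N\sum_{n=1}^N\|\Phi(\hat x_n)-\Phi(x_n)\|_k .
\]

\begin{example}\label{ex:kme}
For a bounded measurable kernel $\kappa$ on $\cS$ with separable $\cH=H_\kappa$,
the \emph{kernel mean embedding} (KME) is
$\Pi(Q)=\int\kappa(\cdot,s)\,\mathrm dQ(s)$, and $\hat\Pi(S)$ is the KME of the
empirical measure of $S$. For $S\sim Q^{\otimes m}$, this is an average of $m$
independent vectors with mean $\Pi(Q)$ and norm at most $\|\kappa\|_\infty$, so
$\E\|\hat\Pi(S)-\Pi(Q)\|_\cH^2\le\|\kappa\|_\infty^2/m$.
\end{example}

\section{Consistency and Learning Rates}

Section~\ref{sec:oracle} states the main result. Sections~\ref{sec:consistency}
and~\ref{sec:rates} draw its asymptotic consequences.

\subsection{Oracle Inequality}\label{sec:oracle}

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:loss}, \ref{as:embedding} and~\ref{as:kernel} hold, and
let $N\ge1$, $\lambda>0$ and $\tau>0$. Define
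\[
  C_\lambda=\kn\sqrt{A(\lambda)/\lambda},\qquad
  \alpha_\lambda=\Big(|\ell|_{1,C_\lambda}\sqrt{A(\lambda)/\lambda}
     +|\ell|_{1,M}\sqrt{B/\lambda}\Big)\alpha_k .
\]
With probability at least $1-3e^{-\tau}$,
\begin{align}
  \cR(\fDc)+\lambda\|\fD\|_k^2-\cR^\ast
  \le{}& 4\big(A(\lambda)+\RH-\cR^\ast\big)
     +\frac{4|\ell|_{1,M}^2\kn^2}{N\lambda}+B\sqrt{\frac{8\tau}{N}}\notag\\
  &+\frac{2\tau}{N}|\ell|_{1,C_\lambda}C_\lambda
     +\frac2N\sum_{n=1}^N\alpha_\lambda\big(B_\Pi(M^{(n)},e^{-\tau}/N)\big).
  \label{eq:oracle}
\end{align}
\end{theorem}

For comparison, the bound of \citet[Theorem~9]{F26} on the same quantity is
\begin{align}
  &9\big(A(\lambda)+\RH-\cR^\ast\big)
     +C|\ell|_{1,M}^2\kn^2\frac{\ln N}{N\lambda}+300\frac{B\tau}{\sqrt N}\notag\\
  &\qquad+\frac{15\tau}{N}|\ell|_{1,C_\lambda}C_\lambda
     +\frac3N\sum_{n=1}^N\alpha_\lambda\big(B_\Pi(M^{(n)},e^{-\tau}/N)\big),
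  \label{eq:original}
\end{align}
for $N\ge2$ and $\tau\ge1$, with probability at least $1-4e^{-\tau}$ and a
universal constant $C$. Term by term, \eqref{eq:oracle} implies this with $C=6$.

\begin{remark}\label{rem:misprint}
The statement printed in \citet{F26} has $\kn$ instead of $\kn^2$ in the second
term of \eqref{eq:original}. The proof given there produces $\kn^2$, through its
choice of the radius $r$. If $\kn\le1$, as for Gaussian kernels,
Theorem~\ref{thm:oracle} also implies the printed form. For general kernels the
printed form is false, as Section~\ref{sec:misprint} shows.
\end{remark}

The proof is organized around the random variable
\begin{equation}\label{eq:Z}
  Z=\sup_{f\in H_k}\Big\{\cR(\bar f)-\cR_N(\bar f)-\frac\lambda2\|f\|_k^2\Big\}.
\end{equation}
The penalty makes its mean of order $1/(N\lambda)$. Clipping ensures that each
observation affects it by at most $B/N$, however large $f$ is. Thus $Z$ is small
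with high probability, and there is no need to confine $\fD$ to a smaller class
first. The penalty costs half of the regularizer on the left of
\eqref{eq:oracle}, which we recover by doubling the final inequality. The
details are in Section~\ref{sec:supp-oracle}.

\subsection{Consistency}\label{sec:consistency}

For the asymptotic results we add the same two conditions as \citet{F26}.

\begin{assumption}\label{as:rich}
The functions $\ell(y,\cdot)$ are $L_\ell$-Lipschitz on $\R$, and
$\RH=\cR_P^\ast$.
\end{assumption}

The term $\lambda\|\fD\|_k^2$ can now be used to absorb the part of the bound
that is linear in $\varepsilon$. This gives the following variant of
Theorem~\ref{thm:oracle}, proved in Section~\ref{sec:quadratic}.

\begin{lemma}\label{lem:quadratic}
In the setting of Theorem~\ref{thm:oracle}, let Assumption~\ref{as:rich} hold
and let $\tau\ge1$. With probability at least $1-3e^{-\tau}$,
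\begin{equation}\label{eq:quadratic}
  \cR_P(\fDc\circ\Pi)-\cR_P^\ast\le 6A(\lambda)+B\sqrt{\frac{8\tau}N}
  +\frac{L_\ell^2}{\lambda}\Big(\frac{13\kn^2\tau}{N}+4(\E\varepsilon)^2\Big).
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:consistency}
In the setting of Lemma~\ref{lem:quadratic}, take $\lambda=\lambda_N$ and
$M^{(n)}=M_N$ for all $n$. If
\[
  \lambda_N\to0,\qquad N\lambda_N\to\infty,\qquad
  \alpha_k\big(B_\Pi(M_N,1/N)\big)/\sqrt{\lambda_N}\to0,
\]
then $\cR_P(\fDc\circ\Pi)\to\cR_P^\ast$ in probability.
\end{proposition}

\begin{proof}
Each $f\in H_k$ gives $\limsup_{\lambda\to0}A(\lambda)\le\cR(f)-\RH$, so
$A(\lambda_N)\to0$. The norms averaged in $\varepsilon$ are at most $2\kn$.
Hence Assumptions~\ref{as:embedding} and~\ref{as:kernel} yield
$\E\varepsilon\le\alpha_k(B_\Pi(M_N,1/N))+2\kn/N$ for $N\ge2$. For each fixed
$\tau$, the right side of \eqref{eq:quadratic} therefore tends to zero.
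\end{proof}

\subsection{Learning Rates}\label{sec:rates}

Polynomial decay of $A$ turns \eqref{eq:quadratic} into a rate.

\begin{theorem}\label{thm:rate}
In the setting of Lemma~\ref{lem:quadratic}, use the KME of
Example~\ref{ex:kme}. Suppose that $\alpha_k(s)=C_ks^\alpha$ with
$\alpha\in(0,2]$, and that $A(\lambda)\le C_A\lambda^\beta$ for all $\lambda>0$
with $\beta\in(0,1]$. Take $\lambda=N^{-1/(\beta+1)}$ and
$M^{(n)}\ge N^{1/\alpha}$ for all $n$. With probability at least $1-3e^{-\tau}$,
\[
  \cR_P(\fDc\circ\Pi)-\cR_P^\ast\le c\,\tau N^{-\beta/(\beta+1)},
\]
where $c=6C_A+3B+L_\ell^2\big(13\kn^2+4C_k^2\|\kappa\|_\infty^{2\alpha}\big)$.
\end{theorem}

The proof is in Section~\ref{sec:rateproof}. Under the same assumptions,
\citet[Theorem~14]{F26} obtains the rate $\ln(N)N^{-\beta/(\beta+1)}$ with
second-stage samples of size $N^{2/\alpha}$.

\section{Classification With Gaussian Kernels and the Hinge Loss}

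Let $\cY=\{-1,1\}$ and let $\ell$ be the hinge loss. Write $P_X$ for the input
marginal of $P_\Pi$ and $\eta(x)$ for the conditional probability of the label
$1$. The approximation bound and the learning rate for Gaussian kernels in
\citet[Theorems~17 and~18]{F26} rest on Assumption~16 of that paper, which we
now describe.

For a centered Gaussian measure $\nu$ on $\cH$, put
$\psi_t(x)=\int_\cH\exp(-\|x-v\|_\cH^2/t)\,\mathrm d\nu(v)$. Let
$\psi_t^\circ(x)$ be the same integral restricted to the ball around $x$ whose
radius is the distance from $x$ to the opposite class. The assumption asks for a
nondegenerate $\nu$ and constants $c_0,a>0$ such that, for all small $t>0$,
\begin{equation}\label{eq:noise}
  \int(1-2\psi_t^\circ)\,|2\eta-1|\,\mathrm dP_X\le c_0t^a,\qquad
  \int\psi_t\,|2\eta-1|\,\mathrm dP_X\le c_0t^a .
\end{equation}
The original writes $\psi_t(x)$ using the shift of $\nu$ by $x$, which is
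equivalent since $\nu$ is symmetric.

\begin{proposition}\label{prop:gaussian}
If \eqref{eq:noise} holds, then $\eta=1/2$ almost surely. In that case, for
every bounded measurable kernel $k$ we have $A\equiv0$, and
$\cR(\bar f)=\RH=\cR^\ast=1$ for all measurable $f$.
\end{proposition}

\begin{proof}
Add twice the second inequality to the first. Since $\psi_t^\circ\le\psi_t$,
this gives $\int|2\eta-1|\,\mathrm dP_X\le3c_0t^a$, and we let $t\to0$. For
$\eta=1/2$, the conditional risk of a prediction $s$ is
$\frac12\max\{0,1-s\}+\frac12\max\{0,1+s\}$. This is at least $1$, with equality
on $[-1,1]$. So every clipped function attains the Bayes risk, including
$0\in H_k$.
\end{proof}

Both cited theorems follow, since the quantities they bound are zero; the second
includes $\RH=\cR_P^\ast$ among its hypotheses. The feature space of
\citet[Theorem~15]{F26} is a separate result, which we neither use nor reprove.

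\section{Conclusion}

The oracle inequality for SVMs under two-stage sampling follows from one
penalized supremum, McDiarmid's inequality and an exponential Markov bound. This
route also improves the constants, the learning rate and the required
second-stage sample size. It does not exploit nontrivial variance bounds, so it
gives no rates faster than $N^{-1/2}$ and does not replace localization for that
purpose. In view of Proposition~\ref{prop:gaussian}, it would be useful to find
a geometric noise condition on Hilbert spaces that admits informative labels.

\clearpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Oracle Inequality}\label{sec:supp-oracle}

We first bound the mean of the variable $Z$ from \eqref{eq:Z} and then deduce
Theorem~\ref{thm:oracle}. Throughout, $L=|\ell|_{1,M}$, so the clipped loss is
$L$-Lipschitz on $\R$ with values in $[0,B]$.

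\subsection{The mean of the penalized supremum}\label{sec:mean}

\begin{lemma}\label{lem:mean}
We have $\E Z\le 2L^2\kn^2/(N\lambda)$.
\end{lemma}

\begin{proof}
The expression in braces in \eqref{eq:Z} is continuous in $f$, and $H_k$ is
separable. So $Z\in[0,B]$ is an increasing limit of maxima over fixed finite
sets $F\subseteq H_k$ containing $0$. By monotone convergence, it suffices to
treat one such set.

Let $(x,y)\sim P_\Pi$ and let $\sigma$ be an independent random sign. We claim
that, for every $U:F\to\R$,
\begin{equation}\label{eq:swap}
  \E\max_{f\in F}\big\{U(f)+\cR(\bar f)-\ell(y,\bar f(x))\big\}
  \le\E\max_{f\in F}\big\{U(f)+2L\sigma f(x)\big\}.
\end{equation}
Let $g$ be the random maximizer on the left, with ties broken by a fixed order.
Let $h$ have the same law as $g$ and be independent of $(x,y)$. Then
$\E U(g)=\E U(h)$ and $\E\cR(\bar g)=\E\cR(\bar h)=\E\ell(y,\bar h(x))$. The left
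side of \eqref{eq:swap} therefore equals
\[
  \E\Big[\frac{U(g)+U(h)}2+\ell(y,\bar h(x))-\ell(y,\bar g(x))\Big]
  \le\frac12\,\E\big[U(g)+U(h)+2L|h(x)-g(x)|\big].
\]
Whichever of $g(x)$ and $h(x)$ is larger, the last bracket is at most
\[
  \max_{f\in F}\{U(f)+2Lf(x)\}+\max_{f\in F}\{U(f)-2Lf(x)\}.
\]
This proves \eqref{eq:swap}.

Now let $\sigma_1,\dots,\sigma_N$ be random signs, independent of each other and
of the data, and put $V=\sum_n\sigma_n\Phi(x_n)$. Apply \eqref{eq:swap} to the
indices $n=1,\dots,N$ in turn, each time conditioning on the variables with
other indices and collecting all other terms in $U$. This gives
\begin{align*}
  \E\max_{f\in F}\Big\{\sum_{n=1}^N\big[\cR(\bar f)-\ell(y_n,\bar f(x_n))\big]
     -\frac{N\lambda}2\|f\|_k^2\Big\}
  &\le\E\max_{f\in F}\Big\{2L\langle f,V\rangle_k-\frac{N\lambda}2\|f\|_k^2\Big\}\\
  &\le\frac{2L^2}{N\lambda}\,\E\|V\|_k^2,
\end{align*}
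where the last step completes the square. Finally,
$\E\|V\|_k^2=\sum_n\E k(x_n,x_n)\le N\kn^2$. Dividing by $N$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle} (Oracle inequality)}\label{sec:proof}

Let $f_0$ minimize $\cR(f)+\lambda\|f\|_k^2$ over $H_k$. Since $\cR(f_0)\ge\RH$
and $\lambda\|\fD\|_k^2\le\hat\cR_N(0)\le B$,
\begin{equation}\label{eq:norms}
  \|f_0\|_k\le\sqrt{A(\lambda)/\lambda},\qquad \|\fD\|_k\le\sqrt{B/\lambda}.
\end{equation}
In particular, $|f_0|\le C_\lambda$ on $\cX$. Put $L_0=|\ell|_{1,C_\lambda}$ and
$b=L_0C_\lambda$.

\paragraph{Comparing the two SVM solutions}
Every $f\in H_k$ satisfies
$\frac1N\sum_n|f(\hat x_n)-f(x_n)|\le\|f\|_k\,\varepsilon$. Hence
\begin{align}
  \cR(\fDc)+\tfrac\lambda2\|\fD\|_k^2
  &\le Z+\cR_N(\fDc)+\lambda\|\fD\|_k^2\notag\\
  &\le Z+\hat\cR_N(\fDc)+\lambda\|\fD\|_k^2+L\|\fD\|_k\,\varepsilon\notag\\
  &\le Z+\hat\cR_N(f_0)+\lambda\|f_0\|_k^2+L\|\fD\|_k\,\varepsilon\notag\\
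  &\le Z+\cR_N(f_0)+\lambda\|f_0\|_k^2
      +\big(L\|\fD\|_k+L_0\|f_0\|_k\big)\varepsilon.\label{eq:chain}
\end{align}
The first line is the definition of $Z$. The second and fourth use Lipschitz
continuity. The third uses $\hat\cR_N(\fDc)\le\hat\cR_N(\fD)$ and the minimality
of $\fD$.

\paragraph{Bounding the first-stage error}
We bound $Z+\cR_N(f_0)$ in two parts. Changing one pair $(x_n,y_n)$ changes
$Z+\cR_N(\bar f_0)$ by at most $2B/N$. By \eqref{eq:mcdiarmid} and
Lemma~\ref{lem:mean}, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:clipped}
  Z+\cR_N(\bar f_0)\le\cR(\bar f_0)+\frac{2L^2\kn^2}{N\lambda}
     +B\sqrt{\frac{2\tau}N}.
\end{equation}
The remainders $u_n=\ell(y_n,f_0(x_n))-\ell(y_n,\bar f_0(x_n))$ are i.i.d.\ and
lie in $[0,b]$. If $b>0$, the inequality $e^s\le1+2s$ on $[0,1]$ gives
$\E\exp(\sum_nu_n/b)\le\exp(2N\,\E u_1/b)$. By Markov's inequality, with
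probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:remainder}
  \cR_N(f_0)-\cR_N(\bar f_0)\le2\big(\cR(f_0)-\cR(\bar f_0)\big)+\frac{b\tau}N .
\end{equation}
If $b=0$, both sides of \eqref{eq:remainder} vanish.

Add \eqref{eq:clipped} and \eqref{eq:remainder}, insert the sum into
\eqref{eq:chain}, and subtract $\cR^\ast$. Since $\cR(\bar f_0)\ge\cR^\ast$, the
population terms on the right satisfy
\[
  2\cR(f_0)-\cR(\bar f_0)+\lambda\|f_0\|_k^2-\cR^\ast
  \le2\big(A(\lambda)+\RH-\cR^\ast\big).
\]
Now double the inequality and use $\cR(\fDc)-\cR^\ast\ge0$ on the left. With
probability at least $1-2e^{-\tau}$,
\begin{align}
  \cR(\fDc)+\lambda\|\fD\|_k^2-\cR^\ast
  \le{}&4\big(A(\lambda)+\RH-\cR^\ast\big)+\frac{4L^2\kn^2}{N\lambda}
      +B\sqrt{\frac{8\tau}N}\notag\\
  &+\frac{2b\tau}N+2\big(L\|\fD\|_k+L_0\|f_0\|_k\big)\varepsilon.
  \label{eq:main}
\end{align}

\paragraph{Bounding the second-stage error}
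Apply Assumption~\ref{as:embedding} conditionally on each $Q_n$, with
$\delta=e^{-\tau}/N$. By a union bound and Assumption~\ref{as:kernel},
\[
  \varepsilon\le\frac1N\sum_{n=1}^N\alpha_k\big(B_\Pi(M^{(n)},e^{-\tau}/N)\big)
\]
with probability at least $1-e^{-\tau}$. Inserting this and \eqref{eq:norms}
into \eqref{eq:main} gives \eqref{eq:oracle}. \qed

\subsection{Discussion of Remark \ref{rem:misprint}}\label{sec:misprint}

We show that no universal $C$ makes \eqref{eq:original} a valid bound when
$\kn^2$ is replaced by $\kn$.

Let $\cS=\{1,\dots,2N\}$. Let $\Pi$ send a distribution to its probability
vector in $\R^{2N}$, and let $\hat\Pi$ send a sample to its vector of relative
frequencies. By Example~\ref{ex:kme} and Markov's inequality, we may take
$B_\Pi(m,\delta)=2/\sqrt{m\delta}$. Under $P$, let the input be a uniformly
chosen Dirac measure and let the label be $1$. Use the hinge loss, the kernel
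$k(x,x')=N^4\langle x,x'\rangle$, and $\lambda=N^2$, $\tau=2$.

Here $\kn=N^2$ and $\alpha_k(s)=N^2s$. The space $H_k$ consists of the functions
$f=\langle w,\cdot\rangle$, with $\lambda\|f\|_k^2=\|w\|^2/N^2$. The choice
$w=(1,\dots,1)$ has risk zero, so
\[
  \RH=\cR^\ast=0,\qquad A(\lambda)\le\frac2N,\qquad C_\lambda\le\sqrt{2N},\qquad
  \kn\frac{\ln N}{N\lambda}=\frac{\ln N}N .
\]
If the sizes $M^{(n)}$ grow fast enough, the bound with $\kn$ therefore tends to
zero as $N\to\infty$. It is asserted with probability at least $1-4e^{-2}>0$.
However, the SVM sets $w_j=0$ at every unobserved $j\in\cS$, and there are at
least $N$ of these. Thus $\cR(\fDc)\ge1/2$ almost surely, a contradiction.

\section{Consistency and Learning Rates}

\subsection{Proof of Lemma \ref{lem:quadratic} (Quadratic second-stage error)}
\label{sec:quadratic}

We have $\cR_P(f\circ\Pi)=\cR(f)$, and thus $\cR_P^\ast\le\cR^\ast\le\RH$. By
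Assumption~\ref{as:rich}, these three numbers agree. If $\tau>N$, then
\eqref{eq:quadratic} holds because $\cR(\fDc)\le B$. So let $1\le\tau\le N$.
Since $L,L_0\le L_\ell$, the inequality $2pq\le p^2+q^2$ and \eqref{eq:norms}
give
\begin{align*}
  \frac{2b\tau}N&\le A(\lambda)+\frac{L_\ell^2\kn^2\tau^2}{N^2\lambda}
     \le A(\lambda)+\frac{L_\ell^2\kn^2\tau}{N\lambda},\\
  2\big(L\|\fD\|_k+L_0\|f_0\|_k\big)\varepsilon
    &\le\lambda\|\fD\|_k^2+A(\lambda)+\frac{2L_\ell^2\varepsilon^2}\lambda .
\end{align*}
The variable $\varepsilon$ is an average of $N$ independent variables in
$[0,2\kn]$. By \eqref{eq:mcdiarmid}, with probability at least $1-e^{-\tau}$ we
have $\varepsilon\le\E\varepsilon+\kn\sqrt{2\tau/N}$, and hence
$\varepsilon^2\le2(\E\varepsilon)^2+4\kn^2\tau/N$. Substituting these bounds into
\eqref{eq:main} and cancelling $\lambda\|\fD\|_k^2$ proves
\eqref{eq:quadratic}. \qed

\subsection{Proof of Theorem \ref{thm:rate} (Learning rate with KMEs)}
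\label{sec:rateproof}

Since $\alpha\le2$, Jensen's inequality and Example~\ref{ex:kme} give
\[
  \E\varepsilon\le\frac{C_k}N\sum_{n=1}^N
     \Big(\frac{\|\kappa\|_\infty^2}{M^{(n)}}\Big)^{\alpha/2}
  \le\frac{C_k\|\kappa\|_\infty^\alpha}{\sqrt N}.
\]
Insert this into \eqref{eq:quadratic}. The claim follows from
$\lambda^\beta=1/(N\lambda)=N^{-\beta/(\beta+1)}\ge N^{-1/2}$ and $\tau\ge1$.
\qed

\end{document}
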